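# HOW BADLY AND HOW OFTEN CAN THE CONTINGENT DERIVATIVE OF A QUASICONVEX FUNCTION FAIL TO BE QUASICONVEX?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penot proved that the incident derivative of a quasiconvex function is quasiconvex. We determine how much of this result survives for the contingent derivative. On a separable normed space we describe all the pairs of contingent and incident derivatives which omit the value $-\infty$. On $\mathbb R^n$, $n\ge2$, we show that the contingent derivative is quasiconvex outside a set of $(n-1)$-dimensional Hausdorff measure zero. Lipschitzian examples show that no gauge of larger order can be used. The exceptional points occupy a null set of levels in the plane, and any null set may be covered in this way. In dimension three they may meet every level.

## 1 Introduction

A convex function has essentially one directional derivative. A quasiconvex function has several, and one has to choose among them. Crouzeix [5], [6] showed that the upper radial derivative inherits quasiconvexity, and he split it into two convex pieces. Penot [10, Proposition 1, Theorem 3] obtained the same properties for the incident derivative $f^i$, which is moreover lower semicontinuous (l.s.c.). These results leave out the contingent derivative $f^!$, although it is the one which describes the tangent cone to the epigraph and defines the Hadamard subdifferential. It is known that lower derivatives need not be quasiconvex (see [6] and the discussion in [10, section 2]). Our purpose is to measure this failure.

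We first work at a single point. Section 2 gives two inequalities relating $f^!$ and $f^i$. In section 3 we show that, together with Penot's result, they are the only constraints, provided the space is separable and the value $-\infty$ is excluded. In particular, every nonnegative l.s.c. positively homogeneous function vanishing at $0$ on such a space is the contingent derivative of a quasiconvex function. Thus Crouzeix's decomposition has no analogue for $f^!$, even with countably many pieces.

Next we consider the set $E(f)$ of points of $\mathbb R^n$ at which $f$ is finite and $f^!(x,\cdot)$ is not quasiconvex. It is Lebesgue null, since quasiconvex functions are differentiable almost everywhere ([6], [4]; see [11], [15] for Banach spaces). Differentiability theorems cannot give a smaller dimension, because a nondifferentiability set may have dimension $n$, and we know of no earlier estimate specific to $E(f)$. In section 4 we gain a whole dimension: $\mathcal H^{n-1}(E(f))=0$ for every quasiconvex $f$, continuous or not. More precisely, the points of $E(f)$ at which the derivative depends on at least $m$ variables form an $\mathcal H^{n-m+1}$-null set.

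Our main construction, in section 5, shows that none of these bounds can be improved by any gauge. It makes a single prescribed derivative appear at every point of a large compact set. This derivative may be any Lipschitzian function $h$ allowed by section 3 such that $h(w)\le1$ and $h(-w)\le-1$ for some $w$.

In section 6 we determine, in each dimension, which sets of values can be covered by $f(E(f))$. We also show that the subsets of a line in the plane which can be covered by countably many sets $E(f)$ are exactly the $\sigma$-porous ones.

Several of our tools have classical models. Stratifying by the dimension of a normal cone is standard for convex functions ([14], [1]). Normal cones to sublevel sets are studied in [3], [2], and our parametrization of the strata imitates that of Minty [9]. Section 6 uses the nested open sets of Zahorski [13] (see also [7]) and a digit construction of the kind introduced by Whitney [12]. It also uses the link between porosity and irregular difference quotients which appears in [8].

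## 2 Two inequalities for directional derivatives

Let $X$ be a normed vector space (n.v.s.) with closed balls $B(x,r)$, and let $f:X\to\overline{\mathbb R}$ be finite at $x$. As in [10], the *contingent* and *incident* derivatives are
$$f^!(x,u):=\liminf_{(t,u')\to(0_+,u)}\frac{f(x+tu')-f(x)}t,$$
$$f^i(x,u):=\sup_{\rho>0}\limsup_{t\to0_+}\inf_{u'\in B(u,\rho)}\frac{f(x+tu')-f(x)}t .$$
Thus, for $\alpha\in\mathbb R$, one has $f^!(x,u)\le\alpha$ (resp. $f^i(x,u)\le\alpha$) iff for some (resp. every) sequence $(t_j)\to0_+$ there are $(u_j)\to u$ and $(\alpha_j)\to\alpha$ with $f(x+t_ju_j)\le f(x)+t_j\alpha_j$.

Both derivatives are l.s.c., positively homogeneous and nonpositive at $0$. For a Lipschitzian $f$ they are the lower and upper radial (Dini) derivatives. When $f$ is quasiconvex, so is $f^i(x,\cdot)$ [10, Proposition 1].

**Proposition 1** *Let $f$ be quasiconvex and finite at $x$, and let $h:=f^!(x,\cdot)$, $k:=f^i(x,\cdot)$.*

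*(a) For $u,v\in X$ and $\lambda\in[0,1]$ one has*
$$h((1-\lambda)u+\lambda v)\le\max(h(u),k(v)).\tag{1}$$

*(b) The set $\operatorname{cl}\mathbb R_+([f<f(x)]-x)$ contains $[h<0]$, and each of its elements $w$ satisfies*
$$h(u+w)\le h(u),\qquad k(u+w)\le k(u)\qquad\forall u\in X.\tag{2}$$

*(c) If $h\ge0$, then (2) holds whenever $k(w)\le0$.*

Proof. (a) Let $\alpha\ge\max(h(u),k(v))$ be real. Take a sequence $(t_j)$ witnessing $h(u)\le\alpha$. The same sequence can be used for $k(v)\le\alpha$. It remains to apply quasiconvexity on the segments $[x+t_ju_j,x+t_jv_j]$.

(b) The inclusion follows from the definition of $h$. Let $w=\lambda(s-x)$ with $\lambda>0$ and $f(s)<f(x)$. Setting $t':=t/(1-\lambda t)$ for small $t>0$, we have
$$x+t(u'+w)=(1-\lambda t)(x+t'u')+\lambda ts .$$
Suppose $f(x+t_j'u_j)\le f(x)+t_j'\alpha_j$, with $(t_j)\to0_+$ and $(\alpha_j)$ convergent. For large $j$ the right side exceeds $f(s)$, so it also majorizes $f(x+t_j(u_j+w))$. Since $t\mapsto t'$ is a homeomorphism near $0$ with $t'/t\to1$, both inequalities in (2) follow. They pass to the closure by lower semicontinuity.

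(c) By (1), $h((1-\lambda)u+w)\le\max(h(u),k(w/\lambda))=h(u)$, and we let $\lambda\to0_+$. The same argument applies to $k$, which is quasiconvex and nonnegative. □

The computation in (b) is adapted from the proof of [10, Proposition 4].

## 3 The possible derivatives at a point

We shall construct functions from their sublevel sets. If $(K_r)_{r\in\mathbb R}$ is an increasing family of closed convex sets, the *associated function* $f(y):=\inf\{r:y\in K_r\}$ is l.s.c. and quasiconvex, and $[f<r]\subset K_r\subset[f\le r]$. Suppose it is finite at some point and, for some $\varepsilon>0$,
$$K_r+B(0,\varepsilon\delta)\subset K_{r+\delta}\qquad\forall r\in\mathbb R,\ \delta>0.\tag{3}$$
Then it is Lipschitzian with rate $1/\varepsilon$.

To prove $p\le q$ for positively homogeneous functions $p,q$, it suffices to check that $q(u)<\alpha$ implies $p(u)\le\alpha$ for $\alpha=\pm1$. Accordingly, we call *test sequence* for $h$ a sequence $(a_j,\alpha_j)_{j\ge1}$ in the set $\{(a,\alpha):\alpha=\pm1,\ h(a)\le\alpha\}$ which has every point of this set as a cluster point. Such a sequence exists when $X$ is separable and $h(0)=0$.

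**Theorem 2** *Let $X$ be a separable n.v.s. and let $h,k:X\to\mathbb R\cup\{+\infty\}$ be l.s.c., positively homogeneous and null at $0$. The following assertions are equivalent:*

*(a) there is a quasiconvex $f$, finite at $0$, with $f^!(0,\cdot)=h$ and $f^i(0,\cdot)=k$;*

*(b) $k$ is quasiconvex, $h\le k$, relation (1) holds, and relation (2) holds whenever $h(w)<0$.*

*In that case $f$ can be taken l.s.c. If $h$ and $k$ are Lipschitzian with rate $L>0$, it can be taken Lipschitzian with rate $2L$.*

Proof. Section 2 shows that (a) implies (b). Assume (b). Taking $u=0$ in (2) we get $[h<0]\subset[k\le0]$. Let $\varepsilon:=1/(2L)$ in the Lipschitzian case and $\varepsilon:=0$ otherwise. Choose a test sequence for $h$ and set
$$t_0:=1,\qquad \tau_j:=\frac{t_{j-1}}{2j^2},\qquad t_j:=\frac{\tau_j}{2j(1+\|a_j\|)} .$$
Let $B_j(r):=B(t_ja_j,\varepsilon(r-t_j\alpha_j))$ if $r\ge t_j\alpha_j$, and $B_j(r):=\emptyset$ otherwise. Then
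$$h\le\tfrac12(r+t_j\alpha_j)\le r\quad\text{on }B_j(r).\tag{4}$$
Let $f$ be associated with the sets
$$K_r:=\overline{\operatorname{co}}\Big([k\le r]\cup\bigcup_jB_j(r)\Big).$$
They satisfy (3) when $\varepsilon>0$. By (1) and (4), for each single index $j$,
$$\operatorname{co}([k\le r]\cup B_j(r))\subset[h\le r].\tag{5}$$
We show that at each small level only one index matters.

*Positive levels.* Let $t_j\le s<t_{j-1}$. If $\alpha_i=-1$, then $B_i(0)\subset[h<0]\subset[k\le0]$, so that
$$B_i(s)=B_i(0)+B(0,\varepsilon s)\subset[k\le s].$$
If $\alpha_i=1$ and $i<j$, then $B_i(s)$ is empty. If $\alpha_i=1$ and $i>j$, then $t_i\|a_i\|\le s/j$, so that $B_i(s)\subset[k\le s]+B(0,s/j)$. This inclusion also holds for $i=j$ when $s=\tau_j$. In view of (5), each $z\in s^{-1}K_s$ satisfies
$$d(z,[h\le1])\le1/j,\qquad\text{and}\qquad d(z,[k\le1])\le1/j\ \text{ if }s=\tau_j.\tag{6}$$

*Negative levels.* Let $\tau_{j+1}<s\le\tau_j$. The set $B_i(-s)$ is empty for $i>j$, and also for $i=j$ when $s=\tau_j$. For $i<j$, (4) gives $h\le-t_{j-1}/2\le-j^2s$ on $B_i(-s)$. Hence $s^{-1}K_{-s}$ is the closure of a set of points
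$$z=(1-\mu)y+\sum_{i<j}\mu_iy_i,\qquad \mu_i\ge0,\quad\mu=\sum_{i<j}\mu_i\le1,$$
in which terms with a null coefficient are omitted. Here $h(y_i)\le-j^2$ and $h(y)\le-1$, and moreover $k(y)\le-1$ if $s=\tau_j$.

Every term of this sum lies in $[h<0]$. By (2), the value of $h$ or $k$ at $z$ is therefore at most its value at any one term. This gives $h(z)\le-\max(1-\mu,j\mu)$, and $k(z)\le-(1-\mu)$ if $s=\tau_j$. Consequently
$$h(z)\le-\frac j{j+1},\qquad\text{and}\qquad k(z)+\frac{h(z)}j\le-1\ \text{ if }s=\tau_j.\tag{7}$$
By lower semicontinuity, (7) holds on all of $s^{-1}K_{-s}$.

By (7), $0\notin K_{-s}$ for $s>0$, so $f(0)=0$. Since $f\le k$, we have $f^i(0,\cdot)\le k$. Since $f(t_ja_j)\le t_j\alpha_j$, we have $f^!(0,\cdot)\le h$.

Conversely, let $\alpha=\pm1$. If $f^!(0,u)<\alpha$, then $u$ is a limit of points of $s^{-1}K_{\alpha s}$ along some sequence $s\to0_+$, and (6), (7) give $h(u)\le\alpha$. If $f^i(0,u)<\alpha$, we may use the sequence $(\tau_j)$. As $h$ is bounded below near $u$, (6) and (7) give $k(u)\le\alpha$. □

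**Corollary 3** *Let $X$ be a separable n.v.s. and let $h:X\to\mathbb R\cup\{+\infty\}$ be l.s.c., positively homogeneous and null at $0$. Then $h$ is the contingent derivative of a quasiconvex function at some point iff*
$$h(w)<0\ \Longrightarrow\ h(u+w)\le h(u)\quad\forall u\in X.\tag{8}$$
*The function can be taken l.s.c., and Lipschitzian if $h$ is Lipschitzian.*

Proof. Necessity is contained in Proposition 1. Under (8), $T:=\operatorname{cl}([h<0]\cup\{0\})$ is a convex cone and $h(\cdot+w)\le h$ for $w\in T$. Let $k$ be the indicator function of $T$, or $k:=L\,d(\cdot,T)$ if $h$ is Lipschitzian with rate $L$. Then $k$ is sublinear, vanishes on $T$, and satisfies $h(u+v)\le h(u)+k(v)$. Hence Theorem 2(b) holds. □

Condition (8) is void when $h\ge0$. Take for instance $h(u):=2\|u\|_1-\|u\|_2$ on $\mathbb R^2$. The midpoint of two distinct points of the arc $[h=1]\cap\mathbb R_+^2$ lies in $[h>1]$. Thus $[h\le1]$ is not a countable union of convex sets. This contingent derivative of a Lipschitzian quasiconvex function is therefore not the pointwise (attained) minimum of countably many quasiconvex functions.

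## 4 An upper bound for the exceptional set

From now on $X=\mathbb R^n$, with its Euclidean norm. In this section $f:\mathbb R^n\to\overline{\mathbb R}$ is an arbitrary quasiconvex function, and we only consider points at which it is finite.

**Definition 4** *The space $\operatorname{lin}h$ is the largest linear subspace under whose translations $h$ is invariant. The rank of $h$ is the codimension of $\operatorname{lin}h$. A point $x$ is regular for $f$ if $f^!(x,\cdot)$ and $f^i(x,\cdot)$ coincide and have a convex epigraph.*

Set $K(x):=\operatorname{cl}[f\le f(x)]$ if $x$ is a local minimizer of $f$, and $K(x):=\operatorname{cl}[f<f(x)]$ otherwise. In both cases $K(x)$ contains $x$ and $[f<f(x)]$. Let
$$T(x):=\operatorname{cl}\mathbb R_+(K(x)-x),$$
and let $N(x)$ be the polar cone of $T(x)$.

Any two points can be named $x,y$ in such a way that
$$f(y)\le f(x)\quad\text{and}\quad y\in K(x).\tag{9}$$
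This is clear if their values differ. If the values are equal and one of the points is a local minimizer, we call it $x$. In the remaining case $K(x)=K(y)$.

**Lemma 5** *Let $h:=f^!(x,\cdot)$ and $k:=f^i(x,\cdot)$. Then $[h<0]\subset T(x)$, relation (2) holds for $w\in T(x)$, and the rank of $h$ is at most $\dim N(x)$. If $x\in E(f)$, this rank is at least $2$.*

Proof. If $x$ is not a local minimizer, the first two assertions are Proposition 1(b). Otherwise $h\ge0$ and $k\le0$ on $T(x)$, and Proposition 1(c) applies. It follows that $N(x)^\perp=T(x)\cap(-T(x))$ is contained in $\operatorname{lin}h$.

If the rank is at most $1$, we may regard $h$ as a function of one variable satisfying (8). For $\alpha\ge0$ the set $[h\le\alpha]$ is starshaped about $0$, hence is an interval. Let $\alpha<0$, and let $a<c<b$ with $h(a),h(b)\le\alpha$. If $b>0$, then $h(c-a)<0$, so $h(c)\le h(a)$. If $b\le0$, then $a<0$ and $h(c-b)<0$, so $h(c)\le h(b)$. Thus $h$ is quasiconvex. □

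Let $\mathcal U$ be the countable family of open balls with rational center and radius. For $U\in\mathcal U$ let
$$P_U:=\{y:N(y)\cap U\neq\emptyset\}.$$

**Lemma 6** *Suppose $u-v\notin T(x)$. Then there is $U\in\mathcal U$ with $x\in P_U$ and with the following property. If $(t_j)\to0_+$, $(u_j)\to u$, $(v_j)\to v$ and $x+t_jv_j\in P_U$, then $f(x+t_jv_j)\le f(x+t_ju_j)$ for large $j$.*

Proof. By the bipolar theorem, some $U\in\mathcal U$ meeting $N(x)$ satisfies $\inf_{\nu\in U}\langle\nu,u-v\rangle>0$. Take $\nu_j\in N(x+t_jv_j)\cap U$. For large $j$ we have $\langle\nu_j,u_j-v_j\rangle>0$. Hence $x+t_ju_j\notin K(x+t_jv_j)$, which gives the inequality. □

**Theorem 7** *Let $f:\mathbb R^n\to\overline{\mathbb R}$ be quasiconvex and let $1\le m\le n$. Let $R_m$ be the set of nonregular points $x$ at which $f^!(x,\cdot)$ has rank at least $m$. Then the graph $\{(x,f(x)):x\in R_m\}$ is $\mathcal H^{n-m+1}$-null. Moreover, it is covered by countably many Lipschitzian images of $\mathbb R^{n-m+1}$.*

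Proof. For $1\le d\le n$ let $\Sigma_d:=\{x:\dim N(x)=d\}$ and $p:=n-d+1$. We prove two assertions:

(i) the graph of $f$ over $\Sigma_d$ is covered by countably many Lipschitzian images of $\mathbb R^p$;

(ii) outside an $\mathcal H^p$-null part of this graph, either $x$ is regular or $f^!(x,\cdot)$ has rank less than $d$.

They imply the theorem, since $R_m\subset\bigcup_{d\ge m}\Sigma_d$ by Lemma 5: one uses (i) for $d>m$, and both assertions for $d=m$.

Consider linearly independent rational vectors $b_1,\dots,b_d$, and let $\pi$ be the orthogonal projection onto their orthogonal complement. Let $C\ge1$ be an integer such that
$$\|z\|\le C\Big(\|\pi z\|+\sum_i|\langle b_i,z\rangle|\Big)\qquad\forall z\in\mathbb R^n.$$
Let $P$ be the set of $x\in\Sigma_d$ such that $N(x)$ meets each ball $B(b_i,\eta)$, where $\eta:=1/(4dC)$. These countably many sets $P$ cover $\Sigma_d$, because one constant $C$ serves for all the $d$-tuples close to a given independent $d$-tuple in $N(x)$.

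Let $x,y\in P$ satisfy (9), and put $z:=x-y$, $\delta:=f(x)-f(y)\ge0$. Then $\langle b_i,z\rangle\ge-\eta\|z\|$, so $|\langle b_i,z\rangle|\le\langle b_i,z\rangle+2\eta\|z\|$. It follows that
$$\tfrac12\|z\|+\delta\le C\Big(\|\pi z\|+\delta+\sum_i\langle b_i,z\rangle\Big).$$
Consider the linear map $\Lambda(z,\delta):=(\pi z,\ \delta+\sum_i\langle b_i,z\rangle)$, whose range we identify with $\mathbb R^p$. The last inequality shows that its restriction to the graph $G$ of $f$ over $P$ has a Lipschitzian inverse. We extend this inverse to a Lipschitzian map $\Phi:\mathbb R^p\to\mathbb R^{n+1}$. This proves (i).

Let $Q_U:=\{\Lambda(y,f(y)):y\in P\cap P_U\}$. We apply Rademacher's theorem to $\Phi$ and Lebesgue's density theorem to the closures of the sets $Q_U$. For almost every $\xi\in\Lambda(G)$, the map $\Phi$ is differentiable at $\xi$, and
$$d(\xi+\zeta,Q_U)=o(\|\zeta\|)\quad\text{for every }U\text{ such that }\xi\in Q_U .$$
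The remaining points of $\Lambda(G)$ have an $\mathcal H^p$-null image under $\Phi$. Fix a point $\xi$ with both properties. Write $\Phi(\xi)=(x,f(x))$, and let $h,k$ be the two derivatives at $x$ and $T:=T(x)$. Let $W$ be the range of $\Phi'(\xi)$.

Let $(v,\alpha)=\Phi'(\xi)\zeta$, let $(t_j)\to0_+$, and let $U$ be such that $x\in P_U$. Applying $\Phi$ to points $\xi+t_j\zeta+o(t_j)$ of $Q_U$, we obtain $(v_j,\alpha_j)\to(v,\alpha)$ with
$$x+t_jv_j\in P_U,\qquad f(x+t_jv_j)=f(x)+t_j\alpha_j .$$
Applying $\Lambda$ to these points of $G$ gives $\Lambda(v,\alpha)=\zeta$, so $\dim W=p$. We also get $k(v)\le\alpha$. Moreover, Lemma 6 shows that $h(u)\ge\alpha$ whenever $u-v\notin T$. With Lemma 5 this yields
$$[h<\alpha]\subset v+T\subset[k\le\alpha]\qquad\forall(v,\alpha)\in W.\tag{10}$$

Suppose $W$ contains a vector $(w,1)$. Applying (10) to its multiples, we see that $h$ and $k$ both have the convex epigraph $\{(u,\alpha):u-\alpha w\in T\}$. Thus $x$ is regular.

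Otherwise $W=V\times\{0\}$ with $\dim V=n-d+1$. If $h(u)<0$ for some $u$, then $u-V\subset T$ by (10). This forces $V\subset T$, hence $V\subset N(x)^\perp$, which is impossible since $\dim N(x)^\perp=n-d$. Therefore $h\ge0$. As $k\le0$ on $V$, Proposition 1(c) gives $V\subset\operatorname{lin}h$, and the rank of $h$ is less than $d$. □

The case $m=1$ concerns the usual almost everywhere theory. By Lemma 5, the case $m=2$ gives the extension of Penot's result we were looking for.

**Corollary 8** *For every quasiconvex $f:\mathbb R^n\to\overline{\mathbb R}$ with $n\ge2$ one has $\mathcal H^{n-1}(E(f))=0$. If $n=2$, the set $f(E(f))$ is Lebesgue null.*

## 5 A prescribed derivative on a large set

Throughout this section $h:\mathbb R^n\to\mathbb R$ is positively homogeneous, is Lipschitzian with rate $L$, and satisfies (8). We also assume that some vector $w$ satisfies
$$h(w)\le1,\qquad h(-w)\le-1.\tag{11}$$
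Some assumption of this kind is needed. For instance, a function which is positive off the origin can be a contingent derivative only at strict local minimizers, and these form a countable set.

The set $T:=\operatorname{cl}[h<0]$ is a convex cone which contains $\operatorname{lin}h$ and has $-w$ in its interior. One has $h(\cdot+c)\le h$ for $c\in T$. Hence $h\le r$ on $rw+T$ for every $r\in\mathbb R$. We fix $\theta\in\,]0,1/4]$ with $2\theta L\|w\|\le1$.

The next lemma perturbs the family $(rw+T)$ so that it reaches one given point of the epigraph of $h$, while almost remaining inside this epigraph.

**Lemma 9** *Let $\alpha=\pm1$, $h(a)\le\alpha$ and $j\ge1$. There exist $R>1$ and closed convex sets $M_r=M_r+T$, $r\in\mathbb R$, such that:*

*(a) $M_r-\theta rw$ increases with $r$;*

*(b) $M_r=rw+T$ unless $1/R<|r|<R$;*

*(c) $a\in M_\alpha$, and $h\le r+|r|/j$ on $M_r$ for every $r$.*

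Proof. For $r\ge\alpha$ let $a_r:=a+\theta(r-\alpha)w$, so that $h(a_r)\le(r+\alpha)/2\le r$. Let $\kappa:=2\theta$ if $\alpha=1$, and $\kappa:=j$ if $\alpha=-1$.

There is $\beta>\alpha$, with the sign of $\alpha$, such that $a_\beta\in\kappa\beta w+T$. For $\alpha=1$ any large $\beta$ will do, since $a_\beta-\kappa\beta w=a-\theta(\beta+1)w$. For $\alpha=-1$ any negative $\beta$ close to $0$ will do, since $h(a_0)<0$. Note that $\kappa r\le r$ on $[\alpha,\beta]$. Set
$$M_r:=\begin{cases}\min\big(r,\ \kappa\alpha+\theta(r-\alpha)\big)\,w+T&\text{if }r<\alpha,\\ [\kappa rw,\ a_r]+T&\text{if }\alpha\le r<\beta,\\ rw+T&\text{if }r\ge\beta.\end{cases}$$

Assertion (a) holds on each of the three intervals, because $-w\in T$, $\kappa\ge\theta$, and $a_r-\theta rw$ is constant. It holds across $\alpha$, since the first coefficient tends to $\kappa\alpha$. It holds across $\beta$ by the choice of $\beta$.

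The minimum in the first line equals $r$ for $r\le\theta$ when $\alpha=1$, and for $r$ near $-\infty$ when $\alpha=-1$. This gives (b).

For (c), only the points $z=(1-\lambda)a_r+\lambda\kappa rw$ with $r\in[\alpha,\beta[$ and $\lambda\in[0,1]$ need attention. If $\alpha=1$, then
$$h(z)\le(1-\lambda)r+2\theta L\|w\|\lambda r\le r .$$
If $\alpha=-1$, both terms of $z$ lie in $T$, so that
$$h(z)\le-|r|\max(1-\lambda,j\lambda)\le-|r|\frac j{j+1}\le r+\frac{|r|}j.\qquad\square$$

By a *gauge* we mean a nondecreasing function $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=0$. The corresponding Hausdorff measure is denoted by $\mathcal H^\varphi$.

**Theorem 10** *Let $h$ be a Lipschitzian positively homogeneous function of rank $m$ on $\mathbb R^n$ satisfying (8) and (11). Let $\varphi$ be a gauge such that $\varphi(s)/s^{n-m+1}\to\infty$ as $s\to0_+$. Then there exist a Lipschitzian quasiconvex function $f$ on $\mathbb R^n$ and a compact set $A$ such that $\mathcal H^\varphi(A)>0$ and*
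$$f^!(x,\cdot)=h\qquad\forall x\in A .$$

Proof. Take a test sequence $(a_j,\alpha_j)$ for $h$. Let $R_j$ and $(M^j_r)$ be given by Lemma 9 for $(a_j,\alpha_j,j)$. Put $\delta_j:=(2jR_j)^{-2}$ and $\omega(s):=\varphi(s)/s^{n-m+1}$.

*The set.* Let $Z_0:=[0,1]$. Suppose $Z_{j-1}$ is a finite union of disjoint closed intervals of equal length. We divide these intervals into *cells* of a common length $\ell_j\le1/j$, so small that
$$\omega(s)\ge(\delta_1\cdots\delta_j)^{-1}\qquad\text{for }0<s\le\ell_j.$$
We obtain $Z_j$ by keeping in each cell the concentric closed interval of length $\delta_j\ell_j$. Let $Z:=\bigcap_jZ_j$, and let $A:=Zw+B$, where $B$ is the closed unit ball of $\operatorname{lin}h$.

The natural probability measure on $Z$ gives the mass $\ell_{j+1}/(\delta_1\cdots\delta_j)$ to each cell of generation $j+1$. An interval of length $s\in[\ell_{j+1},\ell_j]$ meets at most $3s/\ell_{j+1}$ such cells, so its mass is at most $3s\,\omega(s)$. Since $w\notin\operatorname{lin}h$, the product of this measure with Lebesgue measure on $B$ defines a nonzero measure on $A$. This measure gives a mass $O(\varphi(s))$ to sets of small diameter $s$. Hence $\mathcal H^\varphi(A)>0$.

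*The function.* Let $\rho_j:=\ell_j/(4jR_j)$. To a cell of generation $j$ with center $c$ we attach the *window*
$$W_c:=\{r:\rho_j/R_j<|r-c|<\rho_jR_j\}.$$
In this cell, $Z_j$ is given by $|r-c|\le\rho_j/(2jR_j)$. So the windows of generation $j$ lie in $Z_{j-1}$ at a positive distance from $Z_j$, and all the windows are pairwise disjoint. Set
$$K_r:=cw+\rho_jM^j_{(r-c)/\rho_j}\quad\text{if }r\in W_c,\qquad K_r:=rw+T\quad\text{if }r\text{ is in no window}.$$
By Lemma 9(b), the two formulas agree at the end points of the two components of a window. By Lemma 9(a), $K_r-\theta rw$ therefore increases with $r$ on $\mathbb R$. Since $K_r+T=K_r$ and $\theta w+T$ is a neighborhood of $0$, relation (3) holds. The associated function $f$ is finite, because $K_r=rw+T$ for $r\notin[0,1]$. It is thus Lipschitzian and quasiconvex. It is also invariant under $\operatorname{lin}h$, so it suffices to compute its derivative at $tw$ for $t\in Z$.

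*The derivative.* We claim that
$$\sup_{y\in K_r}h(y-tw)\le r-t+o(|r-t|)\qquad\text{as }r\to t.\tag{12}$$
If $r$ is in no window, this holds without the remainder. Let $r$ belong to a window $W_c$ of generation $j$, and let $y\in K_r$. Note that $j\to\infty$ as $r\to t$.

If $t$ lies in the cell of $W_c$, then $|t-c|\le|r-c|/(2j)$, and Lemma 9(c) gives
$$h(y-tw)\le r-c+\frac{|r-c|}j+L\|w\|\,|t-c|=r-t+O\Big(\frac{|r-t|}j\Big).$$
If $t$ is not in that cell, then $|r-t|\ge\ell_j/4$. Since $K_r\subset(c+\rho_jR_j)w+T$, we get
$$h(y-tw)\le r-t+2\rho_jR_j\le r-t+\frac{2|r-t|}j .$$
This proves (12).

By (12), $tw\notin K_r$ for $r<t$. As $tw\in K_t$, we have $f(tw)=t$. Suppose $f^!(tw,u)<\alpha$ with $\alpha=\pm1$. Then $tw+s_lu_l\in K_{t+\alpha s_l}$ for some sequences $(s_l)\to0_+$ and $(u_l)\to u$, and (12) yields $h(u)\le\alpha$. Hence $h\le f^!(tw,\cdot)$.

Conversely, let $c_j$ be the center of the cell of generation $j$ containing $t$. Then $|c_j-t|=o(\rho_j)$, and Lemma 9(c) gives
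$$f(c_jw+\rho_ja_j)\le c_j+\rho_j\alpha_j .$$
Thus $f^!(tw,a)\le\alpha$ for every cluster point $(a,\alpha)$ of the test sequence. Hence $f^!(tw,\cdot)\le h$. □

**Corollary 11** *Let $2\le m\le n$, and let $\varphi$ be a gauge with $\varphi(s)/s^{n-m+1}\to\infty$ as $s\to0_+$. There is a Lipschitzian quasiconvex $f$ on $\mathbb R^n$ whose contingent derivative has rank $m$ and is not quasiconvex at every point of a compact set of positive $\mathcal H^\varphi$-measure. In particular, $E(f)$ may have Hausdorff dimension $n-1$.*

Proof. Let $(e_i)$ be the canonical basis, let $w:=e_1+\dots+e_m$, and let
$$h(u):=\min\Big\{\max_{i\le m}\frac{u_i}{v_i}\ :\ v\in\{w,\ w+e_1,\ w+e_2\}\Big\}.$$
This function is nondecreasing in each variable, and $[h<0]=\{u:u_1,\dots,u_m<0\}$. So it satisfies (8) and has rank $m$. It also satisfies (11). It is at most $1$ at $w+e_1$ and at $w+e_2$, but equals $3/2$ at their midpoint. Theorem 10 applies. For the last assertion take $m=2$ and $\varphi(s)=s^{n-1}\log(1/s)$ near $0$. □

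## 6 Exceptional levels and exceptional subsets of a line

Our last examples come from curves in the plane. Let $w:=(1,1)$ and order $\mathbb R^2$ coordinatewise. Given a Lipschitzian map $\gamma=(\gamma_1,\gamma_2):\mathbb R\to\mathbb R^2$ with $\gamma_1',\gamma_2'\ge1/2$ almost everywhere, set
$$f_\gamma(y):=\max\big(\gamma_1^{-1}(y_1),\gamma_2^{-1}(y_2)\big).$$
This function is Lipschitzian and quasiconvex. One has $f_\gamma(\gamma(t))=t$, and $f_\gamma(y)\le t$ iff $y\le\gamma(t)$.

On the real line $E(f)$ is empty, by Lemma 5. The other dimensions are settled by the following result.

**Theorem 12** *(a) A set $Z\subset\mathbb R$ is contained in $f(E(f))$ for some quasiconvex $f$ on $\mathbb R^2$ iff it is Lebesgue null. In that case $f$ can be taken Lipschitzian.*

*(b) For $n\ge3$ there is a Lipschitzian quasiconvex $F$ on $\mathbb R^n$ with $F(E(F))=\mathbb R$.*

Proof. (a) Necessity is part of Corollary 8. Let $Z$ be null and let $G_0\supset Z$ be open with finite measure $|G_0|$. By outer regularity we can choose open sets with $Z\subset G_{j+1}\subset G_j$ and
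$$\int_{G_{j+1}}\frac{ds}{d(s,\mathbb R\setminus G_j)}\le2^{-j}.$$
Then $|G_j|\to0$, and every compact interval $I\not\subset G_j$ satisfies $|I\cap G_{j+1}|\le2^{-j}|I|$.

Let $(v_j)_{j\ge0}$ repeat periodically the vectors $(1,1),(2,1),(1,1),(1,2)$. Let $\gamma$ be a primitive of the map equal to $v_j$ on $G_j\setminus G_{j+1}$ and to $w$ elsewhere. Fix $t\in Z$, and let $D$ be the set of cluster points of $(\gamma(t+s)-\gamma(t))/s$ as $s\to0_+$.

If $t+s$ is the right end of the component of $G_j$ containing $t$, this quotient is within $O(2^{-j})$ of $v_j$. So $D$ contains $(2,1)$ and $(1,2)$. For an arbitrary small $s$, let $j$ be the last index such that $[t,t+s]\subset G_j$. Then $j\to\infty$ as $s\to0_+$, and the quotient is within $O(2^{-j})$ of the segment $[v_j,v_{j+1}]$. So every element of $D$ has a coordinate equal to $1$.

Let $h:=f_\gamma^!(\gamma(t),\cdot)$. Then $h\le1$ on $D$. On the other hand, if $h(u)<\alpha$ with $\alpha>0$, then $\gamma(t)+s_lu_l\le\gamma(t+\alpha s_l)$ for some $(s_l)\to0_+$ and $(u_l)\to u$. Hence $u\le\alpha v$ for some $v\in D$. Therefore $h(3/2,3/2)\ge3/2$, and $\gamma(t)\in E(f_\gamma)$.

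(b) We may assume $n=3$. For a sequence $(\epsilon_j)_{j\ge1}$ in $\{0,1\}$ put
$$\sigma:=\sum_j\epsilon_j16^{-j},\qquad c_\sigma:=2\sum_j\epsilon_j4^{-j},$$
and let $S$ be the set of these numbers $\sigma$. If two such sequences first differ at the index $j$, then
$$|\sigma-\sigma'|\le\tfrac{16}{15}16^{-j}\le\big(\tfrac43\,4^{-j}\big)^2\le(c_\sigma-c_{\sigma'})^2 .$$
Let $Z$ be the set of sums of an integer and a number $\sum_{j\ge1}d_j16^{-j}$ with all $d_j\in\{0,2,\dots,14\}$. Then $Z$ is null and $Z+S=\mathbb R$.

Take the curve $\gamma$ constructed in (a) for $Z$, and set $\gamma^\sigma(t):=\sigma w+\gamma(t-\sigma)$. The coordinates of $t\mapsto\gamma(t)-tw$ are Lipschitzian with rate $1$. Hence
$$\gamma^{\sigma'}(t)\le\gamma^\sigma(t)+(c_\sigma-c_{\sigma'})^2w.\tag{13}$$
The function
$$F(y,z):=\sup_{\sigma\in S}f_{\gamma^\sigma}\big(y+(2c_\sigma z-c_\sigma^2)w\big),\qquad(y,z)\in\mathbb R^2\times\mathbb R,$$
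is finite, Lipschitzian and quasiconvex. Since $2c_\sigma z-c_\sigma^2=z^2-(c_\sigma-z)^2$, relation (13) shows that
$$F(y,c_{\sigma'})=f_{\gamma^{\sigma'}}(y+c_{\sigma'}^2w).$$
As $F$ is Lipschitzian, its contingent derivative along the plane $z=c_{\sigma'}$ is that of its restriction to this plane. By (a), $F(E(F))$ contains $Z+\sigma'$ for every $\sigma'\in S$. □

The positions of the exceptional points obey a stricter law than their values. A subset $Z$ of an affine space $H$ is *porous at* $x\in Z$ if
$$\limsup_{y\to x,\ y\in H}\frac{d(y,Z)}{\|y-x\|}>0 .$$
It is *porous* if this holds at each of its points, and *$\sigma$-porous* if it is a countable union of porous sets. A $\sigma$-porous set is both null and meager in $H$.

**Theorem 13** *(a) If $f:\mathbb R^n\to\overline{\mathbb R}$ is quasiconvex, $n\ge2$, and $H$ is an affine hyperplane, then $E(f)\cap H$ is $\sigma$-porous in $H$.*

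*(b) Every porous subset of a line of $\mathbb R^2$ is contained in $E(f)$ for some Lipschitzian quasiconvex $f$ on $\mathbb R^2$.*

Proof. (a) For each $U\in\mathcal U$ we discard the points of $P_U\cap H$ at which this set is porous in $H$. The discarded points form a $\sigma$-porous set. Suppose some $x\in E(f)\cap H$ remains. Let $V:=H-x$, $T:=T(x)$ and $h:=f^!(x,\cdot)$. By Lemma 5, $\dim N(x)\ge2$, so $V\not\subset T$.

Given $v\in V$, $(t_j)\to0_+$ and $U$ with $x\in P_U$, there is $(v_j)\to v$ with $x+t_jv_j\in P_U$. Lemma 6 and the quasiconvexity of $f$ then give
$$v\in V,\quad u-v\notin T\ \Longrightarrow\ h\le h(u)\ \text{ on }[u,v].\tag{14}$$
Let $A:=[h\le\alpha]$ be nonempty and let $J:=A\cap V$. By Lemma 5 and (14),
$$J+T\subset A\subset v+T\qquad\forall v\in V\setminus J .$$
If $J$ were empty, we would get $V\subset T$, which is excluded. If $\emptyset\ne J\ne V$, then $A=v+T$ for any boundary point $v$ of $J$ in $V$, so $A$ is convex.

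Finally suppose $J=V$. Then $\alpha\ge0$, since $[h<0]\subset T$. Let $u\in A$. If $u\in V+T$, then $u+V\subset V+T\subset A$. Otherwise (14) gives $[u,v]\subset A$ for all $v\in V$, and again $u+V\subset A$, since $A$ is closed. So $A$ is invariant under the hyperplane $V$ and starshaped about $0$, hence convex.

Thus $h$ is quasiconvex, a contradiction.

(b) After an affine change of variables, the set is $Zw$, with $Z$ a nonempty porous subset of $\mathbb R$. Take a Whitney decomposition of $\mathbb R\setminus\operatorname{cl}Z$ into nonoverlapping intervals $I$ with $|I|\le d(I,Z)\le4|I|$. Let $O_1$ (resp. $O_2$) be the union of their open left (resp. right) halves. Put
$$\beta_i:=\tfrac12d(\cdot,\mathbb R\setminus O_i),\qquad\gamma(s):=\big(s+\beta_1(s),\ s+\beta_2(s)\big).$$
As $\beta_1\beta_2=0$, one has $f_\gamma(y)\ge\min(y_1,y_2)$ for all $y$.

Let $t\in Z$, so that $\gamma(t)=tw$, and let $h:=f_\gamma^!(tw,\cdot)$. Then $h(u)\ge\min(u_1,u_2)$. By porosity, on one side of $t$ there are arbitrarily small intervals $I$ of the decomposition whose lengths are comparable to their distances from $t$. Each $\beta_i$ reaches the value $|I|/8$ on $I$. Hence, for some $\alpha=\pm1$,
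$$p_i:=\limsup_{s\to0_+}\frac{\beta_i(t+\alpha s)}s>0\qquad(i=1,2).$$
Following the curve $\gamma$ and using $\beta_1\beta_2=0$, we get $h(\alpha w+p_ie_i)\le\alpha$ for $i=1,2$. At the midpoint of these two vectors, $h\ge\alpha+\frac12\min(p_1,p_2)>\alpha$. Thus $tw\in E(f_\gamma)$. □

Consequently, a subset of a line in the plane is covered by countably many sets $E(f)$, with $f$ quasiconvex, iff it is $\sigma$-porous. A dense $G_\delta$ null subset of $\mathbb R$ can thus consist of exceptional values, whereas its copy on a line of the plane can never consist of exceptional points. We have not described the individual sets $E(f)$ completely. In particular, we do not know whether a single function suffices for every $\sigma$-porous subset of a line.
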